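# Safety Checks Can Starve Thompson Sampling: Sharp Exponents for Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conservative Bandits, Thompson Sampling, Lower Bounds.

## Summary

A conservative learner must keep its cumulative mean reward above $(1-\alpha)$ times that of a baseline. In the usual design, a bandit algorithm proposes an arm and a safety check either accepts it or substitutes the baseline. With Upper Confidence Bound (UCB) proposals and a constant baseline gap, this adds regret of order $1/\alpha$. The same has been claimed for Thompson Sampling (TS). We show that the claim fails, find the exact power of $1/\alpha$ that TS pays behind an error-free check in each fixed dimension $m\ge4$, and give a check that restores the claimed rate.

## Contribution(s)

1. We show that `LinCCB-TS` is unsafe as printed, and has linear regret once the omission in its check is corrected.
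   *Context:* Anonymous (n.d.) claims safety and $\sqrt T$ regret for it.
2. For fixed $m\ge4$, a constant baseline gap and baseline rewards at least $1/2$, we prove that TS behind an idealized exact check pays $\alpha^{-(m-2)}$ in the worst case, up to logarithms. Also vetoing samples that do not beat the baseline gives $\alpha^{-2+2/(m-1)}$.
   *Context:* In the known bounds for UCB, the exponent is 1 in every dimension.
3. We prove that a check decided before sampling attains the claimed bound, up to logarithms.
   *Context:* Such checks have been used before with other algorithms.

## Abstract

We study linear Thompson Sampling in dimension $m$ when each proposal must pass a conservative safety check. A check that looks at the proposal can spend the whole safety budget on cheap, uninformative arms, so that informative arms never become affordable. We show that this gives linear regret for `LinCCB-TS` once its check is corrected to cover the current round. We then remove all estimation error from the check by letting it know the true means. For fixed $m\geq4$, a baseline gap that is constant in time, and baseline rewards at least $1/2$, the regret is then $\tilde{\mathcal O}(\sqrt T+\alpha^{-(m-2)})$. The exponent $m-2$ cannot be lowered, even with $m+2$ fixed arms and no noise. For $m\le3$ the additive term is $\tilde{\mathcal O}(1/\alpha)$. If the check also vetoes samples that do not beat the baseline, the exact exponent for $m\ge4$ is $2-2/(m-1)$. Finally, an implementable check that ignores the sample has additive term $\tilde{\mathcal O}(1/\alpha)$ in every fixed dimension.

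## 1 Introduction

Conservative bandits (Wu et al., 2016; Kazerouni et al., 2017) model a learner who may experiment only while staying close to a trusted policy. Each round adds a small amount to a safety budget, and each play that is worse than the baseline draws on it. The additive regret caused by this rule is the *price of safety*.

Anonymous (n.d.) proposed `LinCCB-TS`, which draws a Thompson sample, finds its best arm, and plays that arm if the budget allows. The claimed regret is

$$\tilde{\mathcal O}\Big(\sqrt T\min\{m^{3/2},m\sqrt{\log K}\}+\frac{m^3\Delta_h}{\alpha r_l(\Delta_l+\alpha r_l)}\Big).\tag{1}$$

Here $K$ is the number of arms, $\Delta_l$ and $\Delta_h$ bound the baseline gap, and $r_l$ is a lower bound on the baseline reward. We ask what this design can achieve, and whether a more accurate check would improve it.

The answer turns on a difference between UCB and TS. Every UCB proposal is either nearly optimal or informative, so a check may select among them freely. TS has this property only on average. With constant probability it may propose an arm that is already well measured and slightly worse than the baseline. Such an arm is cheap, so the check accepts it, and the budget never grows enough to pay for the informative proposals. We call this *starvation*.

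Our results are as follows.

1. **Buffered check.** `LinCCB-TS` either violates the constraint or starves forever, depending on how its check is read (Theorem 3.1).
2. **Exact check.** A check that knows the true means still causes starvation. We prove lower and upper bounds with matching exponents (Theorems 4.1 and 4.2). The rate $1/\alpha$ survives exactly when $m\le3$.
3. **Check before sampling.** Keeping one round of reward in reserve gives (1) with an implementable algorithm (Theorem 5.1).

The table gives worst-case prices for TS up to logarithms, for fixed $m\ge4$, $\Delta_l=\Delta_h$ and $r_l=1/2$.

| Check | Knows the true means | Price of safety |
|---|---|---|
| Buffered, including the current round | no | unbounded (linear regret) |
| Exact | yes | $\alpha^{-(m-2)}$ |
| Exact, with a baseline veto | yes | $\alpha^{-2+2/(m-1)}$ |
| Decided before sampling | no | $\alpha^{-1}$ |

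## 2 Related Work

**Conservative Bandits.** Wu et al. (2016) introduced the model. Kazerouni et al. (2017) and Garcelon et al. (2020) analyzed linear UCB behind a check, and Yang et al. (2022) gave matching lower bounds for a constant baseline gap. Deb et al. (2025) apply a check to inverse gap weighting; we do not analyze that algorithm. Deb et al. (2026) show that a direct transfer of conservative UCB to preference feedback can have linear regret. The failures below occur with ordinary rewards, where UCB succeeds.

Checks that ignore the proposal appear in the budget-first algorithms of Wu et al. (2016) and Yang et al. (2022), and in the sample-path rule of Du et al. (2021). Section 5 borrows this idea, which also resembles trunk reservation in loss networks (Kelly, 1991). Moradipari et al. (2020) and Gangrade & Saligrama (2025) study TS under per-round constraints, where no budget accumulates.

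**Linear Thompson Sampling.** The standard upper bounds use a constant probability of optimism (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). A check may reject almost all optimistic samples, so that argument is unavailable here. We do use Abeille and Lazaric's view of the chosen arm as the gradient of a support function. Better dependence on dimension is known for curved action sets (Abeille et al., 2025) and for modified samplers (Gopalan, 2027), both without constraints.

Hamidi & Bayati (2020) and Zhang & Combes (2021) show that TS can fail in high dimension without variance inflation. Our lower bounds hold in small fixed dimension with the usual inflation, where TS without a check has $\tilde{\mathcal O}(\sqrt T)$ regret.

## 3 Conservative Bandits with a Buffered Check

In round $t$ the learner sees contexts $\mathbf x_t(a)\in[0,1]^m$ for $a\in[K]$, a baseline arm $b_t$, and the baseline's mean reward $r_t$. All of these may depend on the past. It plays $a_t$ and observes a reward $y_t$. Throughout, $\alpha\in(0,1)$, $\delta\in(0,1/8]$ and $L=\log(T/\delta)$.

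**Assumption 3.1.** *Rewards lie in $[0,1]$, and arm $a$ has conditional mean $\mu_*^\top\mathbf x_t(a)$ for an unknown $\mu_*\in[0,1]^m$.*

Let $J_t(\theta)=\max_a\theta^\top\mathbf x_t(a)$, $\mathrm{gap}_t(a)=J_t(\mu_*)-\mu_*^\top\mathbf x_t(a)$ and $\Delta_t=\mathrm{gap}_t(b_t)$.

**Assumption 3.2.** *For all $t$, $r_t\ge r_l>0$ and $0\le\Delta_l\le\Delta_t\le\Delta_h$.*

We write $g=\Delta_l+\alpha r_l$, and note that $g\le1$.

**Definition 3.1 (Regret and Slack).** *Let*
$$\mathtt{Reg}(T)=\sum_{t\le T}\mathrm{gap}_t(a_t),\qquad Z_t=\sum_{s\le t}\big(\mu_*^\top\mathbf x_s(a_s)-(1-\alpha)r_s\big).$$
*The performance constraint is $Z_t\ge0$ for all $t\le T$.*

The notation $\tilde{\mathcal O}_m$ hides a factor $C\log^C(T/(\alpha r_l\delta))$, where $C$ depends only on $m$.

**Definition 3.2 (Price Exponent).** *The price exponent of an algorithm in dimension $m$ is the infimum of those $\kappa$ with the following property. For all $T,\alpha,\delta$ and all instances with $r_l=1/2$ and $\Delta_l=\Delta_h$, we have $\mathtt{Reg}(T)=\tilde{\mathcal O}_m(\sqrt T+\alpha^{-\kappa})$ with probability at least $1-6\delta$.*

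Bound (1) would give exponent at most 1.

### 3.1 Algorithm

All our algorithms follow one template. Let $\mathcal S_t$ be the set of rounds up to $t$ whose proposal was accepted, and set
$$\Sigma_t=I+\sum_{s\in\mathcal S_{t-1}}\mathbf x_s(a_s)\mathbf x_s(a_s)^\top,\qquad \hat\mu_t=\Sigma_t^{-1}\sum_{s\in\mathcal S_{t-1}}\mathbf x_s(a_s)y_s .$$
The width of an arm is $w_t(a)=\|\mathbf x_t(a)\|_{\Sigma_t^{-1}}\le\sqrt m$.

> **Algorithm 1: TS behind a check.** For $t=1,2,\dots$:
> 1. Draw $\xi_t\sim\mathcal N(0,I)$ and set $\tilde\mu_t=\hat\mu_t+v_t\Sigma_t^{-1/2}\xi_t$, where $v_t=3\sqrt{m\log(t/\delta)}$.
> 2. Propose $\tilde a_t=\arg\max_a\tilde\mu_t^\top\mathbf x_t(a)$, breaking ties by index.
> 3. If the check accepts, play $\tilde a_t$. Otherwise play $b_t$.

`LinCCB-TS` accepts when
$$\sum_{s\in\mathcal S_{t-1}\cup\{t\}}\tilde\mu_s^\top\mathbf x_s(\tilde a_s)-\sum_{s\in\mathcal B_t}\beta_sv_sw_s(\tilde a_s)+\sum_{s<t,\ s\notin\mathcal S_{t-1}}r_s\ \ge\ (1-\alpha)\sum_{s\le t}r_s,\tag{2}$$
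where
$$\beta_s=\min\Big\{\sqrt{2m\log(s/\delta)},\sqrt{2\log(sK/\delta)}\Big\}+\sqrt{m\log(s^3/\delta)}+1.$$
We read the sampling covariance and the widths as in Agrawal & Goyal (2013), on which the original analysis relies.

As printed, $\mathcal B_t=\mathcal S_{t-1}$, so the current proposal has no buffer. The original safety proof needs $\mathcal B_t=\mathcal S_{t-1}\cup\{t\}$. We treat both readings.

### 3.2 Lower Bound for `LinCCB-TS`

**Theorem 3.1 (Failure of `LinCCB-TS`).** *Let $\alpha\le1/4$.*

*(a) If $\mathcal B_t=\mathcal S_{t-1}$ and $m\ge2$, there is a two-armed instance on which $Z_1<0$ with probability greater than $1/5$.*

*(b) If $\mathcal B_t=\mathcal S_{t-1}\cup\{t\}$ and $m\ge1$, there is an instance with three fixed arms and $r_t=\Delta_t=1/2$ on which, with probability at least $1-\delta$, $\mathtt{Reg}(T)\ge T/2$ for every $T$.*

**Remark 3.1.** Lemmas 4.2 and 4.3 of Anonymous (n.d.) apply the TS regret bound to the accepted rounds. This is the step that fails, because the sample is no longer Gaussian conditionally on acceptance.

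**Remark 3.2.** Suppose the check instead uses the worst parameter in an ellipsoid $\|\theta-\hat\mu_t\|_{\Sigma_t}\le R_t$ with $R_t\ge1$, as in Kazerouni et al. (2017). The instance in (b) then gives $\mathtt{Reg}(T)\ge T/2$ with probability at least $1-Te^{-1/(3\alpha)}$.

*Proof Sketch.* For (b), take arms $0$, $e_1/2$ and $e_1$, with the middle one as baseline. TS proposes the zero arm half of the time and learns nothing from it. These plays keep the slack low, while the buffer on $e_1$ grows like $\log t$. Appendix A has the full proof. □

## 4 Conservative Bandits with an Exact Check

Theorem 3.1 might be blamed on loose buffers. We now remove them completely.

### 4.1 Algorithms

`Exact-TS` is Algorithm 1 with the check that accepts precisely the proposals that preserve the constraint:
$$Z_{t-1}+\mu_*^\top\mathbf x_t(\tilde a_t)-(1-\alpha)r_t\ge0.\tag{3}$$
A learner cannot evaluate (3). It is the ideal that confidence-based checks approximate.

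`Veto-TS` accepts when (3) holds and also $J_t(\tilde\mu_t)\ge r_t$. It never plays a proposal whose sampled value is below the known baseline reward. Both algorithms satisfy the performance constraint surely.

### 4.2 Regret Lower Bound

**Theorem 4.1 (Lower Bound for `Exact-TS` and `Veto-TS`).** *Let $m\ge4$ and $c_m=2^{-(m+9)}m^{-2}$, and suppose*
$$\alpha\,T^{1/(m-1)}\log(60T)\le c_m .$$
*There is a noiseless instance with $m+2$ fixed arms and a fixed baseline of reward $1/2$ on which `Exact-TS` satisfies, with probability at least $3/4$,*
$$\mathtt{Reg}(T)\ge\frac{1}{4m^2}\,T^{\frac{m-2}{m-1}}.$$
*If also $\alpha\sqrt T\le c_m$, the same holds for `Veto-TS`. Both claims remain true for any $v_t\ge1$ chosen from the past.*

**Remark 4.1.** Adding the baseline rounds to the regression does not restore the rate $1/\alpha$. With this change, both algorithms have price exponent at least $2-2/(m-2)>1$ for $m\ge5$ (Appendix B).

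*Proof Sketch.* The full proof is in Appendix B. Let $\ell\approx T^{-1/(m-1)}$. The arms are the $m$ vertices of a simplex and two points just above its center, which are the baseline and the best arm. One vertex, the *decoy*, loses about $\alpha$ against the baseline. The other vertices, the *probes*, lose $\ell$.

1. **The center is hidden.** It is proposed only if the sample is nearly constant on the simplex. This has probability about $\ell^{m-1}$.
2. **The decoy is frequent.** It is proposed with constant probability, and playing it reveals nothing about the probes.
3. **The probes are unaffordable.** Decoy plays hold the slack below about $\alpha\log T$, which is less than $\ell$. □

### 4.3 Regret Upper Bound

Let $p=\max\{2,m-1\}$ and $\Gamma=m^2L^2(\min\{m,\log K\}+L)$.

**Theorem 4.2 (Regret of `Exact-TS` and `Veto-TS`).** *Under Assumptions 3.1 and 3.2, with probability at least $1-6\delta$,*
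$$\mathtt{Reg}(T)\le\mathcal O(\sqrt{\Gamma T})+\Big(1+\frac{\Delta_h}{\alpha r_l}\Big)\tilde{\mathcal O}_m(P),$$
*where*
$$P=(\Delta_l+\alpha r_l)^{-(p-1)}\ \text{ for }\texttt{Exact-TS},\qquad P=\min\Big\{\frac1{\alpha r_l},\,\Delta_l^{-p/2}\Big\}\ \text{ for }\texttt{Veto-TS}.$$

**Corollary 4.1 (Sharp Exponents).** *For $m\ge4$, the price exponent of `Exact-TS` is $m-2$, and that of `Veto-TS` is $2-2/(m-1)$. For $m\le3$, both are at most 1.*

*Proof of Theorem 4.2.* The lemmas are proved in Appendix C. Define
$$\rho=2+\min\Big\{\sqrt m+\sqrt{2\log(4T/\delta)},\ \sqrt{2\log(8KT/\delta)}\Big\},\qquad\gamma=4\rho v_T\sqrt m,$$
and the events
$$C_t=\{\|\hat\mu_t-\mu_*\|_{\Sigma_t}\le v_t\},\qquad G_t=\{\forall a:\ |(\tilde\mu_t-\hat\mu_t)^\top\mathbf x_t(a)|\le(\rho-2)v_tw_t(a)\}.$$
Let $\mathcal E=\bigcap_{t\le T}(C_t\cap G_t)$. We measure the information gained in round $t$ by
$$u_t=\min\{1,w_t(\tilde a_t)^2\}\,\mathbb 1\{t\in\mathcal S_t\}.$$
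The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on everything before the draw of $\xi_t$.

**1. Summing against information.** The total information is bounded, so it suffices to compare each quantity with $u_t$.

**Lemma 4.1.** *We have $\mathbb P(\mathcal E)\ge1-2\delta$ and $\sum_{t\le T} u_t\le2mL$. Let $\Lambda\ge1$, and let $X_t\in[0,1]$ be adapted with $\mathbb E_t[X_t\mathbb 1_{G_t}]\le\Lambda\,\mathbb E_tu_t$ on $C_t$. Outside an event of probability $2\delta$, $\mathcal E$ implies $\sum_{t\le T}X_t\le13\Lambda mL$.*

**2. Rounds with large slack.** If $Z_{t-1}\ge1$, every arm satisfies (3), and the usual optimism argument applies.

**Lemma 4.2.** *Suppose $C_t$ holds, and round $t$ accepts either every sample or exactly those with $J_t(\tilde\mu_t)\ge r_t$. Then*
$$\mathbb E_t[\mathrm{gap}_t(a_t)^2\mathbb 1_{G_t}]\le66\rho^2v_T^2\,\mathbb E_tu_t.$$

Apply Lemma 4.1 to $X_t=\mathrm{gap}_t(a_t)^2\mathbb 1\{Z_{t-1}\ge1\}$. It gives $\sum_tX_t=\mathcal O(\Gamma)$. By Cauchy–Schwarz, these rounds contribute $\mathcal O(\sqrt{\Gamma T})$ regret.

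**3. Rounds with small slack.** Let $\lambda_t=r_t-\mu_*^\top\mathbf x_t(a_t)$ be the loss against the baseline, and let $W=\sum_{t\le T}(\lambda_t-\alpha r_t/2)_+$.

**Lemma 4.3.** *The rounds with $Z_{t-1}<1$ contribute at most $\big(1+\frac{\Delta_h}{\alpha r_l}\big)(4+2W)$ regret.*

**4. Accepted mistakes.** This is the main step. An accepted mistake need not be informative. However, moving its sample toward $\mu_*$ can only improve the proposed arm, and an informative, acceptable arm must appear along the way. We compare the probability of the moved sample with that of the original. Rescaling a sample does not change its arm, so only $m-1$ directions count in this comparison.

**Lemma 4.4.** *Suppose $C_t$ holds and $0<\epsilon\le1$. For `Veto-TS`, suppose also that $\epsilon\le\Delta_t$. Then*
$$\mathbb P_t\big(t\in\mathcal S_t,\ \mathrm{gap}_t(\tilde a_t)\ge\epsilon,\ G_t\big)\le81\Big(\frac\gamma\epsilon\Big)^p\log^2\Big(\frac\gamma\epsilon\Big)\,\mathbb E_tu_t.$$

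**5. Bounding $W$.** For `Exact-TS`, put $X_t=(\mathrm{gap}_t(\tilde a_t)-g/2)_+\mathbb 1\{t\in\mathcal S_t\}$. Since $\lambda_t=\mathrm{gap}_t(a_t)-\Delta_t$, we have $W\le\sum_tX_t$. Integrating Lemma 4.4 over $\epsilon\in[g/2,1]$ verifies the hypothesis of Lemma 4.1 with
$$\Lambda=81\gamma^p(2/g)^{p-1}\log^2(2\gamma/g).$$
Hence $W=\tilde{\mathcal O}_m(g^{-(p-1)})$.

For `Veto-TS`, an accepted arm has sampled value at least $r_t$. On $\mathcal E$ this gives $\lambda_t\le\rho v_T\sqrt{u_t}$ in every round, where we also use $\lambda_t\le1$. The inequality $(z-b)_+\le z^2/(4b)$ then yields
$$W\le\frac{\rho^2v_T^2mL}{\alpha r_l}.$$
This suffices unless $\Delta_l^{-p/2}<1/(\alpha r_l)$. In that case, let $N$ count the accepted rounds with gap at least $\Delta_l$. Lemmas 4.1 and 4.4 give $N=\tilde{\mathcal O}_m(\Delta_l^{-p})$. Only these rounds can have $\lambda_t>0$, so Cauchy–Schwarz gives
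$$W\le\rho v_T\sqrt{2mLN}=\tilde{\mathcal O}_m(\Delta_l^{-p/2}).$$

For each algorithm we used $\mathcal E$ and two applications of Lemma 4.1, so the failure probability is at most $6\delta$. □

*Proof of Corollary 4.1.* Let $\Delta_l=\Delta_h=\Delta$ and $r_l=1/2$. For `Exact-TS`,
$$(1+2\Delta/\alpha)P=(2/\alpha)\,g^{2-p}\le(2/\alpha)^{p-1}.$$
For `Veto-TS`, a minimum is at most a weighted geometric mean, so $P\le(2/\alpha)^{1-2/p}\Delta^{-1}$ when $\Delta>0$. Therefore
$$(1+2\Delta/\alpha)P\le2/\alpha+(2/\alpha)^{2-2/p}.$$
This proves the upper bounds.

For the lower bounds, fix $m\ge4$ and $\delta=1/10$, and let $\alpha\to0$. Theorem 4.1 applies with $T=\lfloor(\alpha\log^2(1/\alpha))^{-(m-1)}\rfloor$ for `Exact-TS`, and with $T=\lfloor(c_m/\alpha)^2\rfloor$ for `Veto-TS`. It gives regret at least $\alpha^{-(m-2)+o(1)}$ and $\alpha^{-2+2/(m-1)+o(1)}$ respectively. Since $(m-2)/(m-1)\ge2/3$, each exceeds $\sqrt T$ by a positive power of $1/\alpha$. □

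## 5 Checking Before Sampling

### 5.1 Algorithm

Let $n_t=|\mathcal S_t|$. Define the observable slack
$$\hat Z_t=\sum_{s\in\mathcal S_t}y_s+\sum_{s\le t,\ s\notin\mathcal S_t}r_s-(1-\alpha)\sum_{s\le t}r_s.$$
`Reserve-TS` is Algorithm 1 with the check
$$\hat Z_{t-1}\ge1+\sqrt{n_{t-1}L}.$$
It uses neither $\mu_*$ nor the current sample, and it rejects many proposals that are safe.

### 5.2 Regret Bound for `Reserve-TS`

**Theorem 5.1 (Regret of `Reserve-TS`).** *Under Assumptions 3.1 and 3.2, with probability at least $1-5\delta$, `Reserve-TS` satisfies the performance constraint and*
$$\mathtt{Reg}(T)=\mathcal O\Big(\sqrt{\Gamma T}+\frac{\Gamma\Delta_h}{\alpha r_l(\Delta_l+\alpha r_l)}\Big).$$

**Remark 5.1.** This is (1) up to logarithms. For $m\ge2$, exponent 1 is optimal among safe learners (cf. Wu et al., 2016). To see this, take a baseline of reward $1/2$ and an orthogonal arm of reward 0 or 1. With probability $1-\delta$, a safe learner cannot try that arm before round $1/\alpha$.

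*Proof Sketch.* Acceptance is decided before the sample is drawn, so Lemma 4.2 applies to every accepted round. The baseline rounds are then counted as in Kazerouni et al. (2017). See Appendix D. □

## 6 Conclusion

TS cannot simply replace UCB behind a conservative check. With a buffered check it can starve forever, and with an exact check its price exponent is $m-2$ for $m\ge4$. A cruder check that ignores the sample has the optimal exponent.

Our sharp results concern fixed dimension, and their logarithmic factors have powers that grow with $m$. We have not shown that Theorem 4.2 is tight for every pair $(\Delta_l,\Delta_h)$, nor found the exact exponent when baseline rounds enter the regression. We make no claim about the knapsack algorithm of Anonymous (n.d.).

## Broader Impact Statement

This work is theoretical. It suggests that a system which screens the output of a randomized learner should also be tested for whether it still allows learning.

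## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Thompson sampling for constrained bandits. Manuscript, double-blind review version, n.d.

R. Deb, M. Ghavamzadeh, and A. Banerjee. Conservative contextual bandits: Beyond linear representations. *ICLR*, 2025.

R. Deb, M. Ghavamzadeh, and A. Banerjee. Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708, 2026.

Y. Du, S. Wang, and L. Huang. A one-size-fits-all solution to conservative bandit problems. *AAAI*, 2021.

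A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Improved algorithms for conservative exploration in bandits. *AAAI*, 2020.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

F. P. Kelly. Loss networks. *Annals of Applied Probability*, 1991.

A. Moradipari, C. Thrampoulidis, and M. Alizadeh. Stage-wise conservative linear bandits. *NeurIPS*, 2020.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

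Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.

# Supplementary Materials

## A Lower Bound for `LinCCB-TS`

Both lower bounds use an exponential drift estimate in the style of Hajek (1982).

**Lemma A.1.** *Let $q\in(0,1]$, $\epsilon=\alpha/q$ and $z\ge0$, and let $\nu$ be a stopping time. Let $D_t\ge0$ be adapted, and put $Y_t=\alpha t/2-\sum_{s\le t}D_s$. Suppose $\mathbb P_t(D_t\ge\epsilon)\ge q$ whenever $t\le\nu$ and $Y_{t-1}\ge z$. Then for all $n\ge1$ and $h\ge0$,*
$$\mathbb P\big(\exists t\le\min\{n-1,\nu\}:\ Y_t\ge z+\alpha/2+h\big)\le ne^{-h/\epsilon}.$$

*Proof.* Let $V_t=\exp((Y_t-z-\alpha/2)/\epsilon)$, so that $V_0\le1$. Consider a round $t\le\nu$. If $Y_{t-1}<z$, then $V_t\le1$. Otherwise,
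$$\mathbb E_tV_t\le V_{t-1}\,e^{q/2}\big(1-q(1-e^{-1})\big)\le V_{t-1}.$$
In both cases $\mathbb E_tV_t\le V_{t-1}+1$. Stop at the earliest of $n-1$, $\nu$ and the first time that $V_t\ge e^{h/\epsilon}$. The stopped value has mean at most $n$, and Markov's inequality gives the claim. □

*Proof of Theorem 3.1(a).* Take arms $e_1$ and $e_2$, baseline $e_1$, and $\mu_*=e_1/2$. In round 1 there is no buffer. If $\tilde\mu_{1,1}<0$ and $\tilde\mu_{1,2}\ge1/2$, then $e_2$ is proposed and accepted, and $Z_1=-(1-\alpha)/2$. Since $v_1\ge3$, this has probability at least $\frac12\mathbb P(\mathcal N(0,1)\ge1/6)>1/5$. □

*Proof of Theorem 3.1(b).* Take arms $0$, $e_1/2$ and $e_1$, baseline $e_1/2$, and $\mu_*=e_1$. Almost surely the middle arm is never proposed. Let $\nu$ be the first round in which $e_1$ is accepted. Every earlier round has regret at least $1/2$, so it suffices to show that $\mathbb P(\nu<\infty)\le\delta$.

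For $t\le\nu$ we have $\Sigma_t=I$ and $\hat\mu_t=0$. The zero arm is proposed with probability $1/2$, and its sampled value and buffer both vanish. Hence (2) accepts it exactly when $Z_{t-1}\ge(1-\alpha)/2$. It accepts $e_1$ exactly when
$$Z_{t-1}\ge(1-\alpha)/2+v_t(\beta_t-\xi_{t,1}).\tag{4}$$

Apply Lemma A.1 with $D_t=\frac12\mathbb 1\{\text{the zero arm is played}\}$, $q=1/2$, $\epsilon=2\alpha\le1/2$ and $z=(1-\alpha)/2$. Since $Y_t=Z_t$ for $t<\nu$,
$$\mathbb P\big(\exists t<\min\{n,\nu\}:\ Z_t\ge1/2+h\big)\le ne^{-h/(2\alpha)}.\tag{5}$$

Write $L_t=\log(t/\delta)$. Then $\beta_t\ge(1+\sqrt2)\sqrt{L_t}+1$ and $v_t\ge3\sqrt{L_t}$. Except with probability $(\delta/t)^2$, we have $\xi_{t,1}\le2\sqrt{L_t}$, and then (4) requires $Z_{t-1}\ge1/2+1.2L_t$. Using (5) with $n=t$,
$$\mathbb P(\nu<\infty)\le\sum_{t\ge1}\Big[(\delta/t)^2+t(\delta/t)^{2.4}\Big]\le6\delta^2\le\delta.\qquad\square$$

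*Proof of Remark 3.2.* The ellipsoidal check treats the zero arm in the same way. It accepts $e_1$ only if $Z_{t-1}\ge(1-\alpha)/2+1$. Apply (5) with $n=T$ and $h=7/8$. □

## B Lower Bound for `Exact-TS` and `Veto-TS`

*Proof of Theorem 4.1.* Put
$$k=m-1,\qquad q=2^{-(m+7)},\qquad\epsilon=\alpha/q,\qquad\ell=\frac{T^{-1/k}}{4m^2}.$$
The first hypothesis says that $\epsilon\log(60T)\le\ell$. The extra hypothesis for `Veto-TS` implies $4\epsilon\le T^{-1/2}$.

Index the coordinates by $0,\dots,k$, and let $\mu_*=(1,0,\dots,0)$. Rewards equal their means. With $e_i,\mathbf 0,\mathbf 1\in\mathbb R^k$, the arms are:

| Arm | Context |
|---|---|
| decoy | $(1/2-\epsilon,\ \mathbf 0)$ |
| probe $i\in[k]$ | $(1/2-\ell,\ e_i)$ |
| baseline | $(1/2,\ \mathbf 1/m)$ |
| best arm | $(1/2+\ell,\ \mathbf 1/m)$ |

Let $\nu$ be the first round in which a proposal other than the decoy is accepted. Every earlier round has regret at least $\ell$, so it suffices to show that $\mathbb P(\nu\le T)\le1/4$.

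Fix $t\le\min\{\nu,T\}$, and suppose the decoy has been played $n\le T-1$ times. Let $\sigma=(1+n(1/2-\epsilon)^2)^{-1/2}$, so that $T^{-1/2}\le\sigma\le1$. Dropping the time index, the sample is
$$\tilde\mu=(1-\sigma^2+v\sigma\xi_0,\ v\xi_1,\dots,v\xi_k).$$
Since $v\ge1$, we have $|\tilde\mu_0|\le vA$, where $A=1+|\xi_0|$. Set $\xi_m=0$, which represents the decoy, and $\bar\xi=\frac1m\sum_{i=1}^m\xi_i$.

**1. The center is hidden.** If the baseline or the best arm is proposed, its sampled value is at least that of the decoy and of every probe. The zeroth coordinates of any two arms differ by at most $2\ell$. Hence $\xi_i-\bar\xi\le2\ell A$ for all $i\in[m]$.

Among $m$ numbers, the maximum exceeds the mean by at least $1/m$ times the range. Since $\xi_m=0$, it follows that $|\xi_i|\le2m\ell A$ for all $i\in[k]$.

The standard normal density is below $1/2$, and $(\mathbb EA^k)^{1/k}\le1+\sqrt k\le m$. So this event has probability at most
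$$\mathbb E(2m\ell A)^k\le(2m^2\ell)^k=\frac{2^{-k}}T\le\frac1{8T}.$$
Over all rounds $t\le\min\{\nu,T\}$, the total probability is at most $1/8$.

**2. The decoy is frequent.** Consider the event
$$\xi_0\in[2,3],\qquad\xi_1\le-1,\qquad\xi_2,\dots,\xi_k<0.$$
Its probability is at least $0.021\cdot0.158\cdot2^{-(k-1)}\ge q$.

On this event $\tilde\mu_0\ge1+\sigma>0$, so the decoy beats every probe. The sampled value of either central arm minus that of the decoy is at most
$$v(2\ell A+\bar\xi)\le v(8\ell-1/m)<0.$$
Thus the decoy is proposed, and it passes (3) whenever $Z_{t-1}\ge\epsilon$.

Under the extra hypothesis we have $\sigma\ge4\epsilon$. The decoy then also passes the veto, because its sampled value is at least
$$(1/2-\epsilon)(1+\sigma)\ge1/2-\epsilon+\sigma/4\ge1/2.$$

**3. The probes are unaffordable.** Apply Lemma A.1 with $D_t=\epsilon\,\mathbb 1\{\text{the decoy is played}\}$ and $z=\epsilon$. Again $Y_t=Z_t$ for $t<\nu$. Accepting a probe in round $\nu$ requires
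$$Z_{\nu-1}\ge\ell-\alpha/2\ge z+\alpha/2+(\ell-2\epsilon).$$
The probability that this happens with $\nu\le T$ is at most $Te^{2-\ell/\epsilon}\le e^2/60<1/8$.

Steps 1 and 3 give $\mathbb P(\nu\le T)\le1/4$. □

*Proof of Remark 4.1.* Take the instance for `Veto-TS` in dimension $m-1\ge4$, with $q$ and $c_{m-1}$ halved. Add a coordinate whose parameter is 1. Replace the baseline by $1/2$ times the new basis vector, and let $\nu$ be the first round in which neither the decoy nor the baseline is played.

Baseline observations affect only the new coordinate. The baseline's sampled value is independent of the other coordinates, and is below $1/2$ with probability at least $1/2$. In Step 2 the decoy's sampled value is at least $1/2$, so that step holds with the halved $q$. Step 1, applied to the best arm, and Step 3 are unchanged. Taking $T$ of order $\alpha^{-2}$, as in Corollary 4.1, gives the claim. □

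## C Regret Bound for `Exact-TS` and `Veto-TS`

*Proof of Lemma 4.1.* We use two results of Abbasi-Yadkori et al. (2011), applied to the regressors $\mathbf x_t(a_t)\mathbb 1\{t\in\mathcal S_t\}$. These are determined before the reward noise, which is conditionally $1/2$-sub-Gaussian.

- Their Theorem 2 states that, with probability at least $1-\delta$, for all $t$,
$$\|\hat\mu_t-\mu_*\|_{\Sigma_t}\le\|\mu_*\|_2+\tfrac12\sqrt{\log\det\Sigma_t+2\log(1/\delta)}.$$
- Their Lemma 11 states that $\sum_{t\le T}u_t\le2\log\det\Sigma_{T+1}$.

Here $\|\mu_*\|_2\le\sqrt m$ and $\det\Sigma_t\le t^m$. So all $C_t$ hold with probability at least $1-\delta$, and $\sum_tu_t\le2mL$.

Concentration of $\|\xi_t\|_2$, or a union bound over the arms, gives $\mathbb P_t(G_t^c)\le\delta/(4T)$. Thus $\mathbb P(\mathcal E)\ge1-2\delta$.

For $X\in[0,1]$, convexity gives $\mathbb E_te^{X}\le e^{2\mathbb E_tX}$ and $\mathbb E_te^{-X}\le e^{-\mathbb E_tX/2}$. Put $X_t'=X_t\mathbb 1_{C_t\cap G_t}$, and apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta$,
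$$\sum_tX_t'\le2\sum_t\mathbb E_tX_t'+L,\qquad\sum_t\mathbb E_tu_t\le2\sum_tu_t+2L\le6mL.$$
Hence $\sum_tX'_t\le12\Lambda mL+L$. On $\mathcal E$ we have $X_t'=X_t$. □

In the proofs of Lemmas 4.2 and 4.4 we fix a round and drop its index. We write $J^*=J(\mu_*)$, and $a(\theta)$ for the arm proposed by a sample $\theta$. We call $\theta$ *acceptable* if the check would accept it in this round.

*Proof of Lemma 4.2.* We follow the argument of Agrawal & Goyal (2013) and Abeille & Lazaric (2017). Let $O$ be the set of samples $\theta$ that satisfy the inequalities defining $G$ and have $J(\theta)\ge J^*$.

On $C$, the estimate of the best arm's mean is within one sampling standard deviation of $J^*$. Therefore
$$\mathbb P(\tilde\mu\in O)\ge\mathbb P(\mathcal N(0,1)\ge1)-1/32\ge1/8.$$
Choose $\theta'\in O$ to minimize $w'=w(a(\theta'))$. Every point of $O$ is acceptable, so $\min\{1,w'^2\}\le8\,\mathbb Eu$.

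On $G$,
$$J^*-J(\tilde\mu)\le(\theta'-\tilde\mu)^\top\mathbf x(a(\theta'))\le2\rho vw'.$$
If $\tilde\mu$ is accepted, the regret of the round is at most $J^*-J(\tilde\mu)+\rho vw(\tilde a)$. If it is rejected, the regret is $J^*-r<J^*-J(\tilde\mu)$. The regret is also at most $1\le\rho v$, so in both cases it is at most
$$2\rho v\min\{1,w'\}+\rho v\sqrt u.$$
The square of this bound has expectation at most $(64+2)\rho^2v^2\,\mathbb Eu$. □

*Proof of Lemma 4.3.* Let $\tau\le T$ be the last round with $Z_{\tau-1}<1$, and let $B=\alpha\sum_{t\le\tau}r_t$. Then $Z_\tau=B-\sum_{t\le\tau}\lambda_t$ and $0\le Z_\tau<2$.

Since $Z_\tau\ge B/2-W$, we get $B\le4+2W$. Since $Z_\tau\ge0$ and $\tau\le B/(\alpha r_l)$,
$$\mathtt{Reg}(\tau)=\sum_{t\le\tau}(\Delta_t+\lambda_t)\le\Big(1+\frac{\Delta_h}{\alpha r_l}\Big)B.\qquad\square$$

Lemma 4.4 needs a density comparison. Shrinking a Gaussian by a factor $s$ multiplies its peak density by $s^{-m}$. Spreading its center along a segment recovers one factor of $s$.

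**Lemma C.1.** *Let $b,e\in\mathbb R^m$ with $\|b\|_2\le1$ and $\|e\|_2=1$. Let $U\sim\mathrm{Unif}[0,1]$ and $\xi\sim\mathcal N(0,I)$ be independent. For $s\in(0,1)$, the density of $(1-s)(b+Ue)+s\xi$ is everywhere at most $64s^{1-m}$ times the density of $\xi$.*

*Proof.* Fix a point $z$ and condition on $U$. Put $c=b+Ue$ and $\eta=(z-(1-s)c)/s$. By convexity,
$$\|z\|^2\le(1-s)\|c\|^2+s\|\eta\|^2\le4+s\|\eta\|^2.$$
The conditional density ratio at $z$ is therefore
$$s^{-m}\exp\Big(\frac{\|z\|^2-\|\eta\|^2}2\Big)\le s^{-m}\exp(2)\exp\Big(-\frac{(1-s)(e^\top\eta)^2}2\Big).$$

The quantity $e^\top\eta$ is affine in $U$ with slope $-(1-s)/s$. For $s\le1/2$, the average of the last factor over $U$ is at most
$$\frac s{1-s}\sqrt{\frac{2\pi}{1-s}}\le8s.$$
For $s>1/2$, it is at most $1\le8s$. Finally, $8\exp(2)<64$. □

*Proof of Lemma 4.4.* Put $s_0=\epsilon/\gamma$, so that $\log(1/s_0)\ge1$, and define
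$$F(\theta)=\frac{w(a(\theta))}{\sqrt m}\,\mathbb 1\{\theta\text{ is acceptable}\}\in[0,1].$$
Note that $F(\tilde\mu)^2\le u$. Also $\mu_*\ne0$, because $r_l>0$. Draw $U\sim\mathrm{Unif}[0,1]$ independently, and set
$$\theta_0=\Big(1+\frac{Uv}{\|\mu_*\|_\Sigma}\Big)\mu_*,\qquad\theta_s=(1-s)\theta_0+s\tilde\mu,\qquad H=F(\tilde\mu)+\int_{s_0}^1F(\theta_s)\,ds.$$

**1. The event in the lemma forces $H\ge s_0$.** This is clear if $F(\tilde\mu)\ge2s_0$, so assume $F(\tilde\mu)<2s_0$.

Let $\phi(s)=J(\theta_s)$. Since $\theta_0$ is $\mu_*$ times a factor of at least 1, we have $\phi(0)\ge J^*$. On $C\cap G$,
$$\phi(1)\le J^*-\epsilon+\rho vw(\tilde a)\le J^*-\epsilon+\tfrac\gamma4F(\tilde\mu)<J^*-\epsilon/2.$$
Let $s_1\in(0,1)$ be the first point with $\phi(s_1)=J^*-\epsilon/2$.

We claim that $\theta_s$ is acceptable for every $s\le s_1$. Write $d=\mathbf x(a(\theta_s))-\mathbf x(\tilde a)$. By the definitions of the two arms, $\theta_s^\top d\ge0$ and $\tilde\mu^\top d\le0$. Hence $\theta_0^\top d\ge0$, and so $\mu_*^\top d\ge0$. Since $\tilde a$ satisfies (3), so does $a(\theta_s)$. For `Veto-TS` we also have $\phi(s)\ge J^*-\epsilon/2\ge r$, because $\epsilon\le\Delta_t$. This proves the claim.

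The function $\phi$ is piecewise linear, with $\phi'(s)=(\tilde\mu-\theta_0)^\top\mathbf x(a(\theta_s))$ except at finitely many points. On $C$ we have $\|\theta_0-\hat\mu\|_\Sigma\le2v$. Together with $G$, this gives
$$|\phi'(s)|\le\rho v\,w(a(\theta_s))\le\tfrac\gamma4F(\theta_s)\qquad\text{for }s\le s_1.$$
Therefore
$$\frac\epsilon2\le\phi(0)-\phi(s_1)\le\frac\gamma4\int_0^1F(\theta_s)\,ds.$$
The integral is at least $2s_0$, and the interval $[0,s_0]$ contributes at most $s_0$. Thus $H\ge s_0$.

**2. The second moment of $H$.** We have
$$\Sigma^{1/2}(\theta_s-\hat\mu)/v=(1-s)(b+Ue)+s\xi,$$
where $b=\Sigma^{1/2}(\mu_*-\hat\mu)/v$ and $e=\Sigma^{1/2}\mu_*/\|\mu_*\|_\Sigma$. On $C$, Lemma C.1 applies and gives
$$\mathbb EF(\theta_s)^2\le64s^{1-m}\,\mathbb EF(\tilde\mu)^2\le64s^{-p}\,\mathbb Eu.$$
Since $p\ge2$, we have $s^{-p/2}\le s_0^{1-p/2}/s$ on $[s_0,1]$. Minkowski's inequality now yields
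$$\sqrt{\mathbb EH^2}\le\Big(1+8\int_{s_0}^1s^{-p/2}ds\Big)\sqrt{\mathbb Eu}\le9\,s_0^{1-p/2}\log(1/s_0)\sqrt{\mathbb Eu}.$$
By Markov's inequality, $\mathbb P(H\ge s_0)\le81\,s_0^{-p}\log^2(1/s_0)\,\mathbb Eu$. □

## D Regret Bound for `Reserve-TS`

*Proof of Theorem 5.1.* The difference $\hat Z_t-Z_t$ is the sum of the reward noises in the first $n_t$ accepted rounds. By Azuma–Hoeffding and a union bound over the value of $n_t$,
$$|\hat Z_t-Z_t|\le\sqrt{n_tL}\qquad\text{for all }t\le T,$$
except with probability $2Te^{-2L}\le\delta$.

On this event, every accepted round starts with $Z_{t-1}\ge1$ and so ends with $Z_t\ge0$. Baseline rounds increase the slack. Hence the performance constraint holds.

Each round accepts either all samples or none. Lemmas 4.1 and 4.2 therefore give, except with probability $4\delta$,
$$Q:=\sum_{t\in\mathcal S_T}\mathrm{gap}_t(a_t)^2=\mathcal O(\Gamma).$$
In particular, the first $n$ accepted rounds have regret at most $\sqrt{nQ}$.

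Let $n^c$ be the number of rejected rounds, and suppose $n^c\ge1$. Let $\tau$ be the last of them, and put $n=n_{\tau-1}$. The check failed in round $\tau$, so
$$\alpha r_l(n^c-1)+ng-\sqrt{nQ}\le Z_{\tau-1}<1+2\sqrt{nL}.$$
Maximizing over $n$ gives
$$\alpha r_l\,n^c\le2+\frac{(\sqrt Q+2\sqrt L)^2}{4g}=\mathcal O(\Gamma/g).$$
The theorem follows from $\mathtt{Reg}(T)\le\sqrt{TQ}+\Delta_hn^c$. □
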